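\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,pifont}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A short proof of the generalization bound\\ for the local effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A capacity measure is usually justified by a bound on the gap between training error and expected error. Abbas, Sutter, Figalli and Woerner gave such a bound for the local effective dimension, using coverings of the parameter space in the Fisher metric. We prove their theorem with two applications of Hoeffding's inequality and no Fisher geometry. The threshold and the exponent are unchanged, and the dimensional constant is explicit. The proof also shows that the bound remains true without the assumptions on the Fisher information, and without the factor that contains the effective dimension.
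\end{abstract}

\section{Introduction}
A trained model is useful only if its error on the training set says something about its error elsewhere. Capacity measures are meant to tell us when this is the case. One such measure is the \emph{local effective dimension} of Abbas, Sutter, Figalli and Woerner~\cite{ASFW}, which uses the Fisher information to count the directions in parameter space that matter near a given point. Their main theorem~\cite[Theorem~5]{ASFW} bounds the probability of a large generalization gap in terms of this quantity.

The argument in~\cite{ASFW} rests on two lemmas imported from~\cite{QNN}. One is a union bound over boxes in the Fisher metric. The other counts these boxes, by comparing the metric at different points, diagonalizing it, and averaging the resulting counts over the parameter space. A rescaling then transfers the count to a small ball. How much of this geometry does the theorem need?

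We show that it needs none. Our contributions are the following:
\begin{itemize}
\item We give a self-contained proof of the full statement of~\cite[Theorem~5]{ASFW} (see Section~\ref{sec_proof}). Its only tools are Hoeffding's inequality and the volume bound for nets of a ball. Table~\ref{tab_overview} compares it with other routes.
\item The proof gives a stronger inequality, whose prefactor depends only on the number of parameters (see Theorem~\ref{thm_main}). The original bound follows because the Fisher information matrix is positive semidefinite.
\end{itemize}

\begin{table}[!htb]
\centering
\begin{tabular}{l|ccc}
 & Fisher boxes & Entropy integral & This note\\ \hline
1.~Rank and regularity of the Fisher matrix & \checkmark & \ding{55} & \ding{55}\\
2.~Comparison of metrics at different points & \checkmark & \ding{55} & \ding{55}\\
3.~Anisotropic box counting & \checkmark & \ding{55} & \ding{55}\\
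4.~Concentration inequality for suprema & \ding{55} & \checkmark & \ding{55}\\
5.~Number of coverings & one & unbounded & two
\end{tabular}
\caption{\textbf{Ingredients of three approaches.} A check mark means that the ingredient is used. The first column is the argument of~\cite{ASFW,QNN}. The second is the standard empirical process route mentioned in Section~\ref{sec_related}.}
\label{tab_overview}
\end{table}

\section{Preliminaries}
We first place the proof in the literature and then fix the setting.

\subsection{Related work}\label{sec_related}
The effective dimension was introduced by Berezniuk \emph{et al.}~\cite{BFGM} as a box-counting dimension for the Fisher metric. A generalization bound for its global version appeared in~\cite{QNN} and was localized in~\cite{ASFW}. Datres \emph{et al.}~\cite{DLFS} allow degenerate Fisher matrices by covering at two scales, the larger of which serves to localize the metric. Their theorem concerns a modified dimension and deviations of order $(\log n/n)^{3/8}$. Ky~\cite{Ky} bounds the gap by a Gaussian width, for classes that are Lipschitz in the Fisher metric. We are not aware of another proof of the theorem of~\cite{ASFW} itself.

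Our technique comes from empirical process theory. Passing from a coarse net to a fine one through small increments is a single step of chaining, which goes back to Kolmogorov and Dudley~\cite{Dudley}. Adapting the coarse scale to the size of the deviation is also a known device, used in the sharp tail bounds of Alexander~\cite{Alexander} and Talagrand~\cite{Talagrand}. Bounds for Lipschitz parameterized classes that involve no Fisher information are standard. For example, Long and Sedghi~\cite{LS} derive them from Dudley's entropy integral and concentration inequalities for suprema. What we add is the observation that a bound of this kind implies the theorem of~\cite{ASFW}, together with a choice of two scales that reaches the required threshold and exponent without those tools.

\subsection{Generalization error}\label{sec_setting}
Let $\Theta=[-1,1]^d$ carry the Euclidean norm $\norm{\cdot}$. A model assigns to each $\theta\in\Theta$ a stochastic map $x\mapsto p(\cdot|x;\theta)$ from $\cX$ to the set $\mathrm{P}(\cY)$ of distributions on $\cY$. As in~\cite[Appendix~B]{ASFW}, a data point is a pair $z=(r,q)$ of an input and an output distribution. An ordinary labelled example corresponds to two point masses. Given a loss $\ell:\mathrm{P}(\cY)\times\mathrm{P}(\cY)\to\R$ and i.i.d.~data $Z_1,\dots,Z_n$, set
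\[
\ell_\theta(z):=\ell\Big(\int p(\cdot|x;\theta)\,r(\di x),\,q\Big),\qquad
R(\theta):=\E\,\ell_\theta(Z_1),\qquad
R_n(\theta):=\frac1n\sum_{i=1}^n\ell_\theta(Z_i)\,.
\]

We make the same assumptions on the loss and the model as~\cite{ASFW}. The loss takes values in $[-B/2,B/2]$, where $B>0$, and is $M_2$-Lipschitz in its first argument for the total variation distance. The model is $M_1$-Lipschitz in the supremum norm, that is,\footnote{This is the sense in which the supremum norm is used in~\cite[Appendix~B]{ASFW}, where it dominates the distance between output distributions. Section~\ref{sec_remarks} and Appendix~\ref{app_norm} discuss other conventions. The same condition with $\norm{\theta-\theta'}_\infty$ on the right implies~\eqref{eq_model}.}
\begin{equation}\label{eq_model}
\sup_{x\in\cX}\norm{p(\cdot|x;\theta)-p(\cdot|x;\theta')}_{\mathrm{TV}}\le M_1\norm{\theta-\theta'}\,.
\end{equation}
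Averaging~\eqref{eq_model} over $r$ and writing $M:=M_1M_2$, we obtain for all $z,\theta,\theta'$
\begin{equation}\label{eq_lip}
|\ell_\theta(z)|\le B/2\qquad\text{and}\qquad|\ell_\theta(z)-\ell_{\theta'}(z)|\le M\norm{\theta-\theta'}\,.
\end{equation}
The assumptions enter the proof only through~\eqref{eq_lip}.

\subsection{Fisher information}
For an input distribution $p(x)$, put $p(x,y;\theta)=p(y|x;\theta)p(x)$. The Fisher information matrix is
\[
F(\theta)=\E\big[\nabla_\theta\log p(x,y;\theta)\,\nabla_\theta\log p(x,y;\theta)^{\mathsf T}\big]\in\R^{d\times d}\,,
\]
where $(x,y)$ is drawn from $p(\cdot,\cdot;\theta)$. As an average of matrices of the form $vv^{\mathsf T}$, it is positive semidefinite.

\section{Effective dimension}
Throughout, $n>1$ is an integer and $\gamma\in(\frac{2\pi\log n}{n},1]$. Such a $\gamma$ exists only if $n\ge19$. For a fixed $\theta^\star\in\Theta$ and $\eps>0$, write
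\[
\kappa_{n,\gamma}:=\frac{\gamma n}{2\pi\log n}>1\,,\qquad
\cB_\eps(\theta^\star):=\{\theta\in\Theta:\norm{\theta-\theta^\star}\le\eps\}\,,\qquad
V_\eps:=\int_{\cB_\eps(\theta^\star)}\di\theta\,.
\]

\begin{definition}[\cite{ASFW}]
The \emph{local effective dimension} around $\theta^\star$ is the number $d_{n,\gamma,\eps}$ determined by
\begin{equation}\label{eq_ed}
\kappa_{n,\gamma}^{d_{n,\gamma,\eps}/2}
=\frac1{V_\eps}\int_{\cB_\eps(\theta^\star)}\sqrt{\det\big(\mathrm{id}_d+\kappa_{n,\gamma}\bar F(\theta)\big)}\,\di\theta\,,
\end{equation}
where $\bar F$ is the positive multiple of $F$ whose trace has average $d$ over $\cB_\eps(\theta^\star)$.
\end{definition}

Since $\bar F(\theta)$ is positive semidefinite, the integrand in~\eqref{eq_ed} is at least $1$. Hence
\begin{equation}\label{eq_one}
\kappa_{n,\gamma}^{d_{n,\gamma,\eps}/2}\ge1\,.
\end{equation}
We need no other property of the effective dimension.

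\section{Generalization and the local effective dimension}
We now state the bound, prove it, and comment on its scope.

\subsection{Generalization error bound}
Inequality~\eqref{eq_original} below is~\cite[Theorem~5]{ASFW}, where it is stated for $\eps>1/\sqrt n$ and an unspecified dimensional constant $c_d$.

\begin{theorem}\label{thm_main}
Let the model and the loss be as in Section~\ref{sec_setting}, and put $c_d:=4(3\sqrt d)^d$. For all $\theta^\star\in\Theta$, $n>1$, $\gamma\in(\frac{2\pi\log n}{n},1]$ and $\eps>0$,
\begin{equation}\label{eq_strong}
\PP\bigg(\sup_{\theta\in\cB_\eps(\theta^\star)}|R(\theta)-R_n(\theta)|\ge\frac{4M\eps}{\sqrt{\kappa_{n,\gamma}}}\bigg)
\le c_d\exp\Big(-\frac{16\pi M^2\eps^2\log n}{B^2\gamma}\Big)\,.
\end{equation}
In particular, if $\bar F$ has full rank and $\norm{\nabla_\theta\log\bar F}\le\Lambda$ on $\Theta$, then
\begin{equation}\label{eq_original}
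\PP\bigg(\sup_{\theta\in\cB_\eps(\theta^\star)}|R(\theta)-R_n(\theta)|\ge\frac{4M\eps}{\sqrt{\kappa_{n,\gamma}}}\bigg)
\le c_d(1+\eps\Lambda)^d\,\kappa_{n,\gamma}^{d_{n,\gamma,\eps}/2}\exp\Big(-\frac{16\pi M^2\eps^2\log n}{B^2\gamma}\Big)\,.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm_main}}\label{sec_proof}
We use two textbook facts.

\begin{lemma}[Hoeffding~{\cite[Theorem~2]{Hoeffding}}]\label{lem_hoeffding}
If $X_1,\dots,X_n$ are i.i.d.~with values in an interval of length $b>0$, then for every $s>0$
\[
\PP\Big(\Big|\frac1n\sum_{i=1}^nX_i-\E X_1\Big|\ge s\Big)\le2\exp\Big(-\frac{2ns^2}{b^2}\Big)\,.
\]
\end{lemma}

\begin{lemma}\label{lem_net}
For every real $k\ge1$ there is a set $N_k\subset\cB_\eps(\theta^\star)$ of at most $(3k)^d$ points such that each point of $\cB_\eps(\theta^\star)$ lies within distance $\eps/k$ of $N_k$.
\end{lemma}
\begin{proof}
Consider points of $\cB_\eps(\theta^\star)$ at mutual distances greater than $\eps/k$. The balls in $\R^d$ of radius $\eps/(2k)$ around them are disjoint and lie in a ball of radius $\eps+\eps/(2k)$. Comparing volumes shows that there are at most $(2k+1)^d\le(3k)^d$ such points. Let $N_k$ be a maximal set of this kind.
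\end{proof}

The idea is to control the gap on a coarse net, which has few points, and then to move to a fine net. The fine net has many points, but each move changes the loss so little that Hoeffding's inequality pays for all of them.

If $M=0$, the right-hand sides exceed $1$, so assume $M>0$. Put $S:=R-R_n$ and
\[
\xi:=\frac{4M\eps}{\sqrt{\kappa_{n,\gamma}}}\,,\qquad
t:=\frac{n\xi^2}{2B^2}=\frac{16\pi M^2\eps^2\log n}{B^2\gamma}\,,\qquad
m:=\sqrt{d+t}\,.
\]
We must show that $\PP(\sup|S|\ge\xi)\le c_d\,\ee^{-t}$. Since $\gamma\le1$,
\begin{equation}\label{eq_xi}
n\xi^2=\frac{32\pi}{\gamma}M^2\eps^2\log n\ge72M^2\eps^2\log n\,.
\end{equation}
As $n\log n\ge2$, this also gives $2M\eps/n\le\xi/6$.

Take the coarse net $N_m$ and the fine net $N_n$ from Lemma~\ref{lem_net}. For each $u\in N_n$ fix $\hat u\in N_m$ with $\norm{u-\hat u}\le\eps/m$. By~\eqref{eq_lip} the function $S$ is $2M$-Lipschitz, so replacing $\theta$ by a nearest point of $N_n$ changes $S$ by at most $2M\eps/n\le\xi/6$. Therefore
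\begin{equation}\label{eq_split}
\sup_{\theta\in\cB_\eps(\theta^\star)}|S(\theta)|
\le\max_{v\in N_m}|S(v)|+\max_{u\in N_n}|S(u)-S(\hat u)|+\frac\xi6\,.
\end{equation}

For the first maximum, apply Lemma~\ref{lem_hoeffding} to $X_i=\ell_v(Z_i)$ with $b=B$. The union bound gives
\begin{equation}\label{eq_coarse}
\PP\Big(\max_{v\in N_m}|S(v)|\ge\frac{2\xi}3\Big)\le2(3m)^d\,\ee^{-16t/9}\le2(3\sqrt d)^d\,\ee^{-t}\,,
\end{equation}
where the last step uses $m^d=d^{d/2}(1+t/d)^{d/2}\le d^{d/2}\ee^{t/2}$.

For the second maximum, apply Lemma~\ref{lem_hoeffding} to $X_i=\ell_u(Z_i)-\ell_{\hat u}(Z_i)$. By~\eqref{eq_lip} we may take $b=2M\eps/m$. The union bound gives
\begin{equation}\label{eq_fine}
\PP\Big(\max_{u\in N_n}|S(u)-S(\hat u)|\ge\frac\xi6\Big)
\le2(3n)^d\exp\Big(-\frac{n\xi^2m^2}{72M^2\eps^2}\Big)
\le2(3n)^d\,n^{-d-t}\le2\cdot3^d\,\ee^{-t}\,,
\end{equation}
where the second step uses~\eqref{eq_xi} and $m^2=d+t$, and the last uses $n\ge\ee$.

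If neither of the events in~\eqref{eq_coarse} and~\eqref{eq_fine} occurs, then the right-hand side of~\eqref{eq_split} is smaller than $\xi$. Adding the two probabilities proves~\eqref{eq_strong}. Inequality~\eqref{eq_original} follows from~\eqref{eq_one} and $(1+\eps\Lambda)^d\ge1$. \qed

\subsection{Remarks on the generalization error bound}\label{sec_remarks}
For fixed $M,\eps,\gamma>0$, the right-hand side of~\eqref{eq_strong} tends to zero as $n\to\infty$. In~\eqref{eq_original} this happens only when $\gamma$ is small enough to offset the growth of the prefactor.

The proof avoids a delicate point in the approach through Fisher boxes, which needs the risk to vary little on each box. A Fisher box is long in the directions where $\bar F$ is small, so~\eqref{eq_lip} alone does not provide this control. Our nets are taken in the norm that appears in~\eqref{eq_lip}, and the question does not arise.

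Lemma~\ref{lem_net}, and with it the whole proof, holds for any norm on $\R^d$. Choosing the maximum norm, $\theta^\star=0$ and $\eps=1$ gives the Lipschitz case of the global bound in~\cite{QNN}, for our range of $n$ and $\gamma$.

Conventions that change the Lipschitz constant by a fixed factor affect only the prefactor. Suppose that~\eqref{eq_lip} holds with $KM$ in place of $M$ for some $K\ge1$. The same proof with the nets $N_{Km}$ and $N_{Kn}$ then gives Theorem~\ref{thm_main} with $c_d$ replaced by $K^dc_d$, and with the same threshold and exponent. This covers another normalization of the total variation distance. With $K=|\cY|$, it also covers a pointwise Lipschitz condition on $p(y|x;\theta)$ for a finite label set.

Finally, our constant $c_d$ is large. The numerical illustration in~\cite[Table~2]{ASFW} uses the constant $2\sqrt d$. That value is not part of the theorem stated there, and we do not claim it.

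\section{Discussion}
The generalization bound for the local effective dimension follows from boundedness and Lipschitz continuity of the loss alone. Once an arbitrary dimensional constant is allowed, the factor containing the effective dimension can be deleted. This does not affect the correlation with the generalization error observed in the experiments of~\cite{ASFW}. It does suggest that a theorem explaining this correlation must control how its constant depends on $d$, perhaps under an assumption that ties the loss to the Fisher metric, as in~\cite{Ky}.

\appendix
\section{The supremum norm in the Lipschitz assumption}\label{app_norm}
This appendix is not used in the proof. It explains why the supremum norm in~\cite{ASFW} is understood as in~\eqref{eq_model}. If it meant only a pointwise bound on densities, with no control on the size of $\cY$, then~\eqref{eq_original} would fail for $d=1$, whatever the value of $c_1$.

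Take $\theta^\star=0$ and $\eps=\gamma=1$. Let $x$ be uniform on $\cX=\{1,\dots,2n\}$, let $\cY=[0,2\pi k)$ with $k=8^{2n}$, and define
\[
p(y|x;\theta)=\frac{1+\frac12\cos(y-8^x\pi\theta)}{2\pi k}\,,\qquad
\ell(q,q')=\int\cos y\;q(\di y)\,.
\]
Both the conditional and the joint density are pointwise $1$-Lipschitz in $\theta$, and we may take $B=M_2=2$. The Fisher information is a positive constant, so $\bar F=1$ and $\Lambda=0$. With $M_1=1$, the threshold in~\eqref{eq_original} is $8/\sqrt{\kappa_{n,1}}$ and the right-hand side is $c_1\sqrt{1+\kappa_{n,1}}\,n^{-16\pi}$. Both tend to zero.

On the other hand, the loss at input $x$ equals $\frac14\cos(8^x\pi\theta)$. Given any sample, let $b_x=0$ if $x$ occurs in it and $b_x=1$ otherwise, and put $\theta=\sum_xb_x8^{-x}$. Modulo $2\pi$, the angle $8^x\pi\theta$ lies within $\pi/7$ of $\pi b_x$. Hence $R_n(\theta)\ge\frac14\cos\frac\pi7>\frac9{40}$. At least half of the inputs have negative loss, so $R(\theta)\le\frac18$. The supremum of the gap thus exceeds $\frac1{10}$ for every sample, and the left-hand side of~\eqref{eq_original} equals $1$ for large $n$.

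\end{document}
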